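# A Short Proof of the Bonnans–Ioffe Characterization of Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the maximum of finitely many convex $C^2$ functions on $\mathbb{R}^n$, and let $S$ be a nonempty compact convex set of minimizers of $f$. Bonnans and Ioffe showed that quadratic growth of $f$ around $S$ is equivalent to each of three uniform second order conditions. We give a short, self-contained proof of their theorem, using neither Hoffman's lemma nor Robinson's stability theorem. In their place we use one observation: along a sequence of points of $S$, the limit of asymptotically critical directions becomes critical after a small shift toward the relative interior of $S$. Under the same assumptions, the observation shows that a pointwise second order condition, known to be necessary for quadratic growth, is also sufficient.

**Keywords:** Convexity, Lagrangian, critical cone, quadratic growth, nonisolated minima.

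## 1. Introduction

At an isolated minimizer, quadratic growth follows from the second order sufficient condition by a familiar argument. One normalizes a sequence violating the growth estimate and obtains a critical direction in the limit. When the minimizers are not isolated, the base point moves along the sequence and the critical cone may jump. A direction that is almost critical must then be shown to lie near the critical cone of the moving point. Bonnans and Ioffe [3] overcame this difficulty for smooth convex data. The aim of this note is to prove their main theorem by simpler means.

Throughout, $f_1,\dots,f_m$ are convex $C^2$ functions on $\mathbb{R}^n$,

$$f(x):=\max_{1\le i\le m}f_i(x),$$

and $S$ is a nonempty compact convex set on which $f$ attains its minimal value $c$. We do not assume that $S$ contains all minimizers. The *quadratic growth condition* is

$$\exists\beta>0:\quad f(u)\ge c+\beta\operatorname{dist}(u,S)^2\quad\text{for all $u$ in a neighborhood of }S. \tag{QGC}$$

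In [3], the necessity of the second order conditions is quoted from [2]. Their sufficiency rests on a uniform linear error bound for the critical cones [3, Theorem 4.1]. That bound is obtained by separating the implicit equalities of the cones, applying Hoffman's lemma [5] and Robinson's stability theorem [9] to the resulting systems, and concluding by compactness. Here all of this is replaced by Lemma 3.1, which writes down a nearby critical direction and checks it with the gradient inequality. Necessity is proved directly, from linear programming duality.

Several ingredients are borrowed. Moving toward a Slater point to restore feasibility is a device of Robinson [8]. Treating separately the inequalities that are active on the whole solution set is customary in the theory of error bounds; see Wang and Pang [11] and, recently, Yi, Li and Pong [12]. Directions pointing into the relative interior of $S$ already occur in [3], where they serve to verify the hypothesis of the stability theorem. The use of parabolic curves with duality is classical [1], and the sequence and Taylor expansion in our sufficiency proof are those of [3]. Nonisolated minima are also treated in [4, Section 3.5]. As I recall it, that treatment uses a uniform approximation property of critical cones akin to Lemma 3.1. I have not been able to consult that text for a comparison, and I claim no priority for the property itself.

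The theorem is stated in Section 2. Section 3 contains the lemma, and Section 4 completes the proof. Section 5, on which the proof does not depend, gives two further uses of the shift: a pointwise characterization of (QGC), and a short derivation of the error bound of [3].

## 2. Second order conditions for quadratic growth

We keep the notation of [3]. For $x\in S$, the active set and the critical cone are

$$I(x):=\{i: f_i(x)=c\},\qquad C(x):=\{d:\nabla f_i(x)\cdot d\le0,\ \forall i\in I(x)\}.$$

Recall that $f'(x;d)=\max_{i\in I(x)}\nabla f_i(x)\cdot d$. This number is nonnegative because $x$ minimizes $f$. The tangent cone $T_S(x)$ is the closure of $\mathbb{R}_+(S-x)$, and the normal cone $N_S(x)$ is its polar. For $\varepsilon>0$, put

$$C^\varepsilon(x):=\{d:\operatorname{dist}(d,C(x))\le\varepsilon\|d\|\},\qquad N_S^\varepsilon(x):=\{d:\operatorname{dist}(d,N_S(x))\le\varepsilon\|d\|\}.$$

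Let $\mathcal S^m$ be the standard simplex of $\mathbb{R}^m$ and $\mathcal L(u,\lambda):=\sum_i\lambda_if_i(u)$ the Lagrangian. The set of multipliers at $x\in S$ is

$$\Lambda(x):=\{\lambda\in\mathcal S^m:\ \lambda_i=0\text{ for }i\notin I(x),\ \nabla_x\mathcal L(x,\lambda)=0\}.$$

We fix a point $z$ in the relative interior of $S$, and a number $M>0$ bounding the norms of all the $\nabla f_i$ and $\nabla^2f_i$ on $S$.

Two textbook results will be used. The first is Moreau's identity [7] for mutually polar cones:

$$\operatorname{dist}(d,T_S(x))^2+\operatorname{dist}(d,N_S(x))^2=\|d\|^2. \tag{2.1}$$

The second is linear programming duality: if a feasible linear minimization problem is bounded below, then it and its dual have solutions and the same value. Given $x\in S$ and real numbers $b_i$, apply this to the minimization of $r$ subject to $\nabla f_i(x)\cdot w+b_i\le r$, $i\in I(x)$. This problem is bounded below since $f'(x;w)\ge0$. Hence $\Lambda(x)\ne\emptyset$ and

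$$\min_{w\in\mathbb{R}^n}\ \max_{i\in I(x)}\big(\nabla f_i(x)\cdot w+b_i\big)=\max_{\lambda\in\Lambda(x)}\sum_i\lambda_ib_i. \tag{2.2}$$

The next two facts are standard (see [10] and [6]); proofs are included for completeness.

**Proposition 2.1.** *For every $x\in S$, the set $\Lambda(x)$ equals $\Lambda:=\{\lambda\in\mathcal S^m:\mathcal L(\cdot,\lambda)\ge c\}$.*

**Proof.** If $\lambda\in\Lambda(x)$, the convex function $\mathcal L(\cdot,\lambda)$ has value $c$ and gradient zero at $x$, so $\lambda\in\Lambda$. If $\lambda\in\Lambda$, then $c\le\mathcal L(x,\lambda)\le f(x)=c$. Thus $\lambda$ vanishes outside $I(x)$ and $x$ minimizes $\mathcal L(\cdot,\lambda)$, so $\lambda\in\Lambda(x)$. $\square$

**Proposition 2.2.** *If $i\in I(z)$, then $f_i(x)=c$ and $\nabla f_i(x)=\nabla f_i(z)$ for all $x\in S$.*

**Proof.** The relative interior point $z$ maximizes $f_i$ over $S$, so $\nabla f_i(z)$ is orthogonal to $S-z$. The convex function $g(u):=f_i(u)-\nabla f_i(z)\cdot(u-z)$ is stationary at $z$, so its minimal value is $c$. On $S$ we have $g=f_i\le c$. Hence $g=c$ and $\nabla g=0$ on $S$. $\square$

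For $x\in S$, define

$$\varphi_x(d):=\max_{\lambda\in\Lambda}\nabla_x^2\mathcal L(x,\lambda)(d,d).$$

This function is nonnegative, homogeneous of degree two in $d$, and continuous in $(x,d)$.

**Theorem 2.3** (Bonnans and Ioffe [3, Theorem 2.3]). *Let the $f_i$ be convex and $C^2$, and let $S$ be a nonempty compact convex set of minimizers of $f$. The following are equivalent.*

(i) (QGC) *holds.*

(ii) *For some $\beta>0$,*
$$\varphi_x(d)\ge\beta\operatorname{dist}(d,T_S(x))^2,\quad\forall x\in S,\ \forall d\in C(x)\setminus T_S(x).$$

(iii) *For some $\beta>0$ and every $\varepsilon\in(0,1)$,*
$$\varphi_x(d)\ge(1-\varepsilon)^2\beta\|d\|^2,\quad\forall x\in S,\ \forall d\in C(x)\cap N_S^\varepsilon(x).$$

(iv) *For some $\beta>0$ and some $\varepsilon>0$,*
$$\varphi_x(d)\ge\beta\|d\|^2,\quad\forall x\in S,\ \forall d\in C^\varepsilon(x)\cap N_S(x).$$

## 3. Shifting into the critical cone

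The gradient inequality gives

$$\nabla f_i(x)\cdot(z-x)\le f_i(z)-c\le0,\qquad x\in S,\ i\in I(x). \tag{3.1}$$

Adding a positive multiple of $z-x$ to a direction therefore increases none of the linear forms defining $C(x)$. It decreases those with $i\notin I(z)$ by an amount bounded away from zero, uniformly in $x$. The remaining forms do not depend on $x$, so they can be handled by passing to the limit.

**Lemma 3.1.** *Let $x_k\in S$, $d_k\to d$ and $f'(x_k;d_k)\to0$. Then, for each $\delta>0$,*

$$h_k:=d+\delta(z-x_k)\in C(x_k)\quad\text{for all large }k.$$

**Proof.** Put $\eta_k:=f'(x_k;d_k)+M\|d-d_k\|$. Then $\eta_k\to0$, and $\nabla f_i(x_k)\cdot d\le\eta_k$ whenever $i\in I(x_k)$.

Let $i\in I(z)$. By Proposition 2.2, $i\in I(x_k)$ and $\nabla f_i(x_k)=\nabla f_i(z)$ for every $k$. Letting $k\to\infty$ gives

$$\nabla f_i(z)\cdot d\le0, \tag{3.2}$$

and so $\nabla f_i(x_k)\cdot h_k\le0$ for every $k$, by (3.1).

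Let $i\notin I(z)$. Whenever $i\in I(x_k)$, (3.1) gives

$$\nabla f_i(x_k)\cdot h_k\le\eta_k-\delta\,(c-f_i(z)),$$

and the right side is negative for large $k$. As there are finitely many indices, the lemma follows. $\square$

## 4. Proof of Theorem 2.3

**(i) ⇒ (ii).** Let $x\in S$ and $d\in C(x)$. Take $w$ attaining the minimum in (2.2) for $b_i:=\nabla^2f_i(x)(d,d)$, and put $u(t):=x+td+\frac12t^2w$. For small $t>0$, only indices in $I(x)$ can attain the maximum defining $f(u(t))$. For these indices $\nabla f_i(x)\cdot d\le0$, so Taylor's formula and (2.2) give

$$f(u(t))\le c+\tfrac12t^2\varphi_x(d)+o(t^2).$$

Since $S\subset x+T_S(x)$, we also have

$$\operatorname{dist}(u(t),S)\ge t\operatorname{dist}\big(d+\tfrac12tw,\,T_S(x)\big).$$

Insert both estimates in (QGC), divide by $t^2$ and let $t\downarrow0$. This yields $\varphi_x(d)\ge2\beta\operatorname{dist}(d,T_S(x))^2$.

**(ii) ⇒ (iii).** Let $0\ne d\in C(x)\cap N_S^\varepsilon(x)$. By (2.1),

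$$\operatorname{dist}(d,T_S(x))^2\ge(1-\varepsilon^2)\|d\|^2\ge(1-\varepsilon)^2\|d\|^2>0.$$

Thus $d\notin T_S(x)$, and (ii) gives (iii) with the same $\beta$.

**(iii) ⇒ (iv).** Put $\varepsilon:=\min\{1/3,\ \beta/(54M)\}$. By homogeneity it suffices to consider a unit vector $d\in C^\varepsilon(x)\cap N_S(x)$. Choose $h\in C(x)$ with $\|h-d\|\le\varepsilon$. Then $\|h\|\ge2/3$ and $\operatorname{dist}(h,N_S(x))\le\varepsilon\le\|h\|/2$. So (iii), with parameter $1/2$, gives $\varphi_x(h)\ge\beta/9$. Therefore

$$\varphi_x(d)\ge\varphi_x(h)-M\|d-h\|\,\|d+h\|\ge\beta/9-3M\varepsilon\ge\beta/18.$$

**(iv) ⇒ (i).** Suppose that (QGC) fails. Then there are points $u_k$ with $t_k:=\operatorname{dist}(u_k,S)\to0$ and $f(u_k)<c+t_k^2/k$; in particular $t_k>0$. Write $u_k=x_k+t_kd_k$, where $x_k$ is the projection of $u_k$ onto $S$. The $d_k$ are unit vectors, and we may assume that $d_k\to d$.

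Convexity of $f$ gives $t_kf'(x_k;d_k)\le f(u_k)-c<t_k^2/k$. Next, let $\lambda^k\in\Lambda$ attain the maximum defining $\varphi_{x_k}(d_k)$. The function $\mathcal L(\cdot,\lambda^k)$ has value $c$ and gradient zero at $x_k$, and the Hessians of the $f_i$ are uniformly continuous on a compact neighborhood of $S$. Hence

$$c+t_k^2/k>f(u_k)\ge\mathcal L(u_k,\lambda^k)=c+\tfrac12t_k^2\varphi_{x_k}(d_k)+o(t_k^2).$$

We have thus obtained

$$d_k\in N_S(x_k),\quad\|d_k\|=1,\quad d_k\to d,\quad f'(x_k;d_k)\to0,\quad\varphi_{x_k}(d_k)\to0. \tag{4.1}$$

Now take $\beta$ and $\varepsilon$ from (iv), and apply Lemma 3.1 with $\delta>0$ such that $\delta\operatorname{diam}S<\varepsilon$. For large $k$,

$$\operatorname{dist}(d_k,C(x_k))\le\|d_k-h_k\|\le\|d_k-d\|+\delta\operatorname{diam}S<\varepsilon.$$

So $d_k\in C^\varepsilon(x_k)\cap N_S(x_k)$, and (iv) gives $\varphi_{x_k}(d_k)\ge\beta$. This contradicts (4.1). $\square$

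## 5. Further uses of the shift

Condition (5.1) below appears in [3] as a necessary condition for quadratic growth. It involves no uniform constant, but it is sufficient as well.

**Theorem 5.1.** *Under the assumptions of Theorem 2.3,* (QGC) *holds if and only if*

$$\varphi_x(d)>0,\quad\forall x\in S,\ \forall d\in C(x)\setminus T_S(x). \tag{5.1}$$

**Proof.** Necessity follows from (ii), as $T_S(x)$ is closed.

For sufficiency, let $V$ be the linear span of $S-S$. It contains $T_S(y)$ for every $y\in S$. For $\lambda\in\Lambda$, the gradient $\nabla_x\mathcal L(\cdot,\lambda)$ vanishes on $S$. Differentiating it along the segments of $S$ issuing from $y$ shows that $V\subset\ker\nabla_x^2\mathcal L(y,\lambda)$. Hence

$$\varphi_y(h+v)=\varphi_y(h),\qquad y\in S,\ h\in\mathbb{R}^n,\ v\in V. \tag{5.2}$$

Suppose that (5.1) holds and (QGC) fails. The derivation of (4.1) used only the failure of (QGC), so we may take such sequences, and assume that $x_k\to x\in S$. By continuity, $\varphi_x(d)=0$.

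We first show that $d\in V$. For large $s>0$, the vector $d+s(z-x)$ belongs to $C(x)$. Indeed, the inequalities with $i\in I(z)$ hold by Proposition 2.2, (3.1) and (3.2), and those with $i\in I(x)\setminus I(z)$ hold for large $s$ by (3.1). By (5.2), $\varphi_x$ vanishes at this vector. By (5.1), the vector lies in $T_S(x)\subset V$, whence $d\in V$.

Now apply Lemma 3.1 with $\delta>0$ such that $\delta\operatorname{diam}S<1$. For large $k$ we have $h_k\in C(x_k)\cap V$. So $\varphi_{x_k}(h_k)=0$ by (5.2), and $h_k\in T_S(x_k)$ by (5.1). Since $d_k\in N_S(x_k)$,

$$0\ge d_k\cdot h_k\ge d_k\cdot d-\delta\operatorname{diam}S\ \longrightarrow\ 1-\delta\operatorname{diam}S>0,$$

a contradiction. $\square$

The linear error bound of [3] was not needed above. It can be recovered from the shift and a single application of Hoffman's lemma [5]. That lemma states that, for any finite family of vectors $a_i$, there is $\kappa>0$ such that

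$$\operatorname{dist}\big(d,\{h:a_i\cdot h\le0,\ \forall i\}\big)\le\kappa\max_i\,\max\{a_i\cdot d,0\},\qquad\forall d\in\mathbb{R}^n.$$

**Proposition 5.2** ([3, Theorem 4.1]). *Under the assumptions of Theorem 2.3, there is $\gamma>0$ such that $\operatorname{dist}(d,C(x))\le\gamma f'(x;d)$ for all $x\in S$ and $d\in\mathbb{R}^n$.*

**Proof.** Let $\kappa$ be a Hoffman constant for the vectors $\nabla f_i(z)$, $i\in I(z)$. Choose $\sigma>0$ with $f_i(z)\le c-\sigma$ for all $i\notin I(z)$. Given $x$ and $d$, put $\eta:=f'(x;d)$. By Proposition 2.2, $\nabla f_i(z)\cdot d\le\eta$ for $i\in I(z)$, so there is $h\in C(z)$ with $\|h-d\|\le\kappa\eta$.

Then $\nabla f_i(x)\cdot h\le0$ for $i\in I(z)$, and $\nabla f_i(x)\cdot h\le(1+M\kappa)\eta$ for $i\in I(x)\setminus I(z)$. By (3.1),

$$h+\sigma^{-1}(1+M\kappa)\,\eta\,(z-x)\in C(x).$$

The estimate follows with $\gamma:=\kappa+\sigma^{-1}(1+M\kappa)\operatorname{diam}S$. $\square$
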